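\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\dlog}{dlog}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Tor}{Tor}
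\DeclareMathOperator{\Ann}{Ann}
\DeclareMathOperator{\gr}{gr}

\title{Cohen--Macaulay Modules on Likelihood Correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The likelihood correspondence of a discrete statistical model pairs each data vector with the critical points of its likelihood function. We prove that its coordinate ring has a bigraded maximal Cohen--Macaulay module of rank one, with regularity at most the dimension of the model. This holds for every model that is smooth away from the hyperplanes $p_i=0$ and $\sum p_i=0$, hence for all toric and linear models, and also for matrices of bounded rank. The likelihood ideal itself behaves much worse. For toric models we determine exactly when it is a complete intersection and show that it can need generators of doubly exponential degree. For a tree with $r\geq 7$ states at every vertex, it is Cohen--Macaulay if and only if the tree is a star.
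\end{abstract}

\maketitle

\section{Introduction}

Suppose that an experiment has $n+1$ possible results and that result $i$ was observed $u_i$ times. A discrete statistical model is a family of candidate distributions $p=(p_0,\dots,p_n)$, and maximum likelihood estimation selects the member under which the counts $u$ are most probable. In algebraic statistics the family is replaced by its Zariski closure $\M\subseteq\PP^n_p$, and one studies all complex critical points on $\M$ of
\[
\ell_u(p)=\frac{p_0^{u_0}\cdots p_n^{u_n}}{p_+^{u_+}},\qquad p_+=\sum_i p_i,\quad u_+=\sum_i u_i .
\]
As $u$ varies, these points sweep out the \emph{likelihood correspondence} $\LL_\M\subseteq\PP^n_p\times\PP^n_u$ \cite{HKS,HS}. Its prime ideal is the \emph{likelihood ideal}, and its degree over $\PP^n_u$ is the \emph{maximum likelihood} (ML) \emph{degree}.

The multidegree of $\LL_\M$ has a topological description \cite{CHKS,Huh,MRWW}, but much less is known about its commutative algebra. Huh and Sturmfels asked when $\LL_\M$ is a complete intersection \cite{HS}. Barnhill, Cobb and Faust \cite{BCF} raised the broader problem of finding conditions on $\M$ that give $\LL_\M$ good properties. They described toric likelihood ideals by a saturation and gave generators for independence models. Structural results are known for arrangements, under hypotheses on how the hypersurfaces meet. The ideal is Cohen--Macaulay for tame hyperplane arrangements \cite[Theorem 3.7]{CDFV} and for strict normal crossing arrangements \cite{KSSW}. For gentle arrangements it is a complete intersection exactly in the free case \cite[Theorem 4.5]{KKMSW}. In standard models, however, the hyperplane $p_+=0$ often cuts out a very singular divisor, and none of these results applies in general.

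In this paper, we show that no hypothesis along the hyperplanes is needed once the coordinate ring of $\LL_\M$ is replaced by a suitable module of rank one. We only assume that $\M$ is \emph{mild} (Definition \ref{def:mild}), a condition on its singularities away from the hyperplanes. All toric models, linear models, smooth models and models of matrices of bounded rank are mild. For a mild model, the likelihood ideal is the annihilator of a Cohen--Macaulay module of rank one whose regularity is at most $\dim\M$ (Theorem \ref{thm:main}). Over any data vector with a finite fiber, the module gives commuting matrices, of size equal to the ML degree, whose joint eigenvalues are the points of that fiber (Corollary \ref{cor:eigen}). Such modules do not exist on arbitrary varieties, so the theorem also restricts the singularities of $\LL_\M$ (Corollary \ref{cor:ufd}).

The passage to a module cannot be avoided, even for toric models. Theorem \ref{thm:ci} answers the question of Huh and Sturmfels for toric models: complete intersections never occur in dimension greater than one. Theorem \ref{thm:degree} gives smooth toric models whose likelihood ideals need generators of degree doubly exponential in the dimension. Theorem \ref{thm:cm} shows that the likelihood ideal of a graphical model is Cohen--Macaulay if the graph has no induced path or cycle on four vertices. It also shows that this fails for Markov chains on at least four variables, each with $r\ge7$ states, although these have ML degree one.

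Our construction draws on several earlier ideas. Logarithmic forms on a compactification were used to compute ML degrees in \cite{CHKS,Huh}, and a Koszul complex of logarithmic forms is the main tool of \cite{CDFV}. The part of our module of degree zero in $p$ is a version of the modules in \cite{EPY,LP}. The guiding analogy is Saito's theorem that the associated graded of a Hodge module is Cohen--Macaulay \cite[Lemme 5.1.13]{Sai}. The theory of $V$-filtrations \cite{CM,DY} is closely related, and it may give a second route to the Cohen--Macaulay property. The proof here uses only classical Hodge theory and duality. It passes through a resolution of singularities, so we do not claim a fast algorithm.

\subsection*{Outline} Notation and the required background are collected in \S\ref{sec:background}. The module is constructed in \S\ref{sec:main}, and the three theorems on toric likelihood ideals are proved in \S\ref{sec:toric}. Consequences of the main theorem follow in \S\ref{sec:applications}.

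\section{Background and Notation}\label{sec:background}

\subsection{Likelihood Geometry}
Let $\HH=V(p_0\cdots p_np_+)\subset\PP^n_p$. A \emph{model} is an irreducible closed subvariety $\M\subseteq\PP^n_p$ not contained in $\HH$. We write $d=\dim\M$ and $\M^\circ=\M\setminus\HH$. The functions $t_i=p_i/p_+$ embed $\M^\circ$ in $(\C^*)^{n+1}$, and we put
\[
\omega_u=\dlog\ell_u=\sum_{i=0}^n u_i\dlog t_i .
\]
Let $S=\C[p_0,\dots,p_n,u_0,\dots,u_n]$, bigraded by $\deg p_i=(1,0)$ and $\deg u_i=(0,1)$.

\begin{defn}
The \emph{likelihood correspondence} $\LL_\M$ is the closure in $\PP^n_p\times\PP^n_u$ of the set of pairs $(p,u)$ such that $p$ is a smooth point of $\M^\circ$ and $\omega_u|_\M$ vanishes at $p$. The \emph{likelihood ideal} is its vanishing ideal $I\subset S$.
\end{defn}

The forms $\dlog t_i$ span each cotangent space. So the vectors $u\in\C^{n+1}$ for which $p$ is critical form a vector bundle of rank $n+1-d$ over the smooth locus of $\M^\circ$. It follows that $I$ is a prime of height $n$. We call $I$ a complete intersection if it has $n$ generators, and Cohen--Macaulay if $S/I$ is. A nonzero finitely generated bigraded $S/I$-module is \emph{maximal Cohen--Macaulay} if its depth is $\dim S/I=n+2$. Equivalently, its minimal free resolution over $S$ has length $n$.

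\begin{defn}\label{def:mild}
A model $\M$ is \emph{mild} if there is a projective birational morphism $\phi\colon Z\to\M^\circ$ from a smooth variety such that
\[
\codim_Z\{z\in Z:\dim\ker d\phi_z\geq k\}>k\qquad\text{for all }k\geq1 .
\]
The empty set is assigned infinite codimension.
\end{defn}

\begin{example}
If $\M^\circ$ is smooth, then $\M$ is mild, with $\phi$ the identity. This covers all linear and toric models, whatever their singularities along $\HH$.

Next let $\M$ consist of the $a\times b$ matrices of rank at most $r$, where $1\le r<a\leq b$. This is the closure of the mixture of $r$ independence models. Let $Z$ be the smooth variety of pairs $(W,p)$, where $p\in\M^\circ$ and $W\subset\C^a$ is an $r$-dimensional subspace containing the columns of $p$. Where $p$ has rank $e<r$, the kernel of $d\phi$ is $\Hom(W/\operatorname{im}p,\C^a/W)$, of dimension $(r-e)(a-r)$. This locus has codimension $(r-e)(b-e)$ in $Z$, which is larger. So $\M$ is mild.
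\end{example}

A map $\phi$ as in Definition \ref{def:mild} satisfies
\begin{equation}\label{eq:semismall}
\dim Z\times_{\PP^n}Z\leq d .
\end{equation}
Indeed, suppose that $\phi$ has fibers of dimension $k\geq1$ over a set of dimension $e$. The kernel of $d\phi$ has dimension at least $k$ along the $k$-dimensional components of these fibers, so $e+k<d-k$.

\subsection{Logarithmic Forms}
Let $Y$ be a smooth projective variety. Let $E_1$ and $E_2$ be reduced divisors without common components whose sum has simple normal crossings. We use three standard facts.

First, the Hodge spectral sequence degenerates, so
\begin{equation}\label{eq:hodge}
\sum_{i+j=k}\dim H^j\bigl(Y,\Omega^i_Y(\log(E_1+E_2))(-E_1)\bigr)=\dim H^k(Y\setminus E_2,\,E_1\setminus E_2;\,\C).
\end{equation}
See \cite{Del} for $E_1=0$ and \cite[Theorem 3.2]{EV} for the degeneration in general. Second, if $E_2$ is smooth there is an exact sequence \cite[2.3]{EV}
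\begin{equation}\label{eq:restriction}
0\to\Omega^i_Y(\log(E_1+E_2))(-E_2)\to\Omega^i_Y(\log E_1)\to\Omega^i_{E_2}(\log E_1|_{E_2})\to0 .
\end{equation}
Third, by Artin's theorem, a constructible sheaf on an affine variety has no cohomology in degrees above the dimension of its support \cite[Theorem 3.1.13]{Laz}.

\subsection{Toric and Graphical Models}
Let $A$ be an integer matrix with columns $A_0,\dots,A_n$ whose row span contains $(1,\dots,1)$, and let $c_0,\dots,c_n$ be positive numbers. The associated \emph{toric model} is the closure of the image of the torus under $\theta\mapsto[c_0\theta^{A_0}:\dots:c_n\theta^{A_n}]$. After deleting redundant rows, $A$ has $d+1$ rows. Let $R=\C[p]/I_\M$ be the coordinate ring of the model, and let $J\subset R$ be generated by the entries $f_0,\dots,f_d$ of $Ap$. These entries are linearly independent in $R$ because the $c_i$ are positive.

The next lemma restates Birch's theorem; compare \cite[Proposition 3.5]{HS}, \cite[Theorem 3.1]{BCF} and \cite[Theorem 1.1]{KKMSW}.

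\begin{lemma}\label{lem:rees}
For a toric model, $S/I$ is a polynomial ring in $n-d$ variables over the Rees algebra $\RR=R[sf_0,\dots,sf_d]\subset R[s]$. The entries of $Au$ correspond to $sf_0,\dots,sf_d$.
\end{lemma}
\begin{proof}
The coefficients of $\omega_u$ in the basis $\dlog\theta_i$ are the entries of $Au-(u_+/p_+)Ap$. Since $(1,\dots,1)$ is in the row span of $A$, they vanish exactly when $Au=sAp$ for some $s\in\C$. Now complete the entries of $Au$ to a system of linear coordinates on $\C^{n+1}$.
\end{proof}

Let $\G$ be a graph whose vertices are random variables, each with at least two states. Its \emph{graphical model} is the toric model with all $c_i=1$ in which $Ap$ lists the marginals of the table $p$ on the cliques of $\G$. If $\G$ is chordal, the model has ML degree one \cite{GMS}.

\section{Resolving the Likelihood Correspondence}\label{sec:main}

We now come to the main result.

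\begin{theorem}\label{thm:main}
Let $\M\subseteq\PP^n_p$ be a mild model of dimension $d$ with likelihood ideal $I$. Then $S/I$ has a bigraded maximal Cohen--Macaulay module $N$ of rank one. Thus $I=\Ann_SN$, and $N$ has a minimal free resolution
\[
0\to F_n\to\dots\to F_1\to F_0\to N\to0 .
\]
Furthermore, $N$ can be chosen so that every summand $S(-a,-b)$ of $F_i$ satisfies
\[
0\leq a\leq n,\qquad 0\leq b\leq d,\qquad a+b\leq d+i .
\]
In particular, the regularity of $N$ in the total grading is at most $d$.
\end{theorem}

To construct $N$, extend $\phi$ to a morphism $\pi\colon Y\to\M$ from a smooth projective variety in which $E=Y\setminus Z$ is a simple normal crossing divisor. Since $\phi$ is proper, $E=\pi^{-1}(\HH)$ as a set. Write $\OO_Y(m)=\pi^*\OO(m)$ and $\Omega^i=\Omega^i_Y(\log E)$, and put
\[
\A=\bigoplus_{m\geq0}\OO_Y(m)\otimes\C[u].
\]
This is a sheaf of bigraded $S$-algebras, with $\OO_Y(m)$ in bidegree $(m,0)$. The $t_i$ are units on $Z$, so $\omega_u$ is a section of $\Omega^1\otimes\A$ of bidegree $(0,1)$. Exterior multiplication by $\omega_u$ gives a Koszul complex
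\[
\mathcal C\colon\quad 0\to\A(0,-d)\to\Omega^1\otimes\A(0,1-d)\to\dots\to\Omega^d\otimes\A\to0,
\]
which we place in cohomological degrees $-d,\dots,0$. We define $N=\mathbb H^0(Y,\mathcal C)$.

\begin{example}
For the Hardy--Weinberg curve $p=(x^2,2xy,y^2)$ we take $Y=\PP^1$ and $E=V(xy(x+y))$. Then $\Omega^1$ has degree one, and $\omega_u$ corresponds to $\alpha y-\beta x$, where $\alpha=2u_0+u_1$ and $\beta=u_1+2u_2$. So $N$ is the part of $\C[x,y,u]/\langle\alpha y-\beta x\rangle$ of odd degree in $x,y$. It is the cokernel of
\[
\begin{pmatrix}p_1&2p_2&\beta\\-2p_0&-p_1&-\alpha\end{pmatrix},
\]
whose maximal minors are, up to sign, the three generators of $I$ found in \cite[Example 2.3]{BCF}. The resolution
\[
0\to S(-2,-1)\to S(-1,0)^2\oplus S(0,-1)\to S^2
\]
attains all of the bounds in Theorem \ref{thm:main}.
\end{example}

The proof uses a vanishing theorem and a dimension count, which are given afterwards as Lemmas \ref{lem:vanishing} and \ref{lem:dimension}. Fix a dense open set $\M'\subseteq\M^\circ$ over which $\pi$ is an isomorphism.

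\begin{proof}[Proof of Theorem \ref{thm:main}]
The variety $V=\Spec_Y\A$ is the product of $\C^{n+1}$ with the total space of $\OO_Y(-1)$. It is smooth of dimension $d+n+2$ and closed in $Y\times\Spec S$, so the projection $\rho\colon V\to\Spec S$ is projective. We regard $\A$-modules as sheaves on $V$. Consider the invertible ideal
\[
\A'=\bigoplus_{m\geq1}\OO_Y(m)(-E)\otimes\C[u]\subset\A
\]
and the complexes $P=R\Gamma(V,\mathcal C)$ and $P'=R\Gamma(V,\mathcal C\otimes_\A\A')$. Both have bounded, finitely generated cohomology over $S$.

\emph{Step 1: the two complexes are dual.} The canonical sheaf of $Y$ is $\Omega^d(-E)$, so the canonical sheaf of $V$, with its bigrading, is $\mathcal K=\Omega^d\otimes\A'(0,-n-1)$. The pairings $\Omega^i\otimes\Omega^{d-i}\to\Omega^d$ give the self-duality of the Koszul complex,
\[
\mathcal Hom(\mathcal C,\mathcal K)[d]\cong\mathcal C\otimes_\A\A'(0,d-n-1).
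\]
Grothendieck duality for $\rho$ respects the bigrading, and it gives
\[
R\Hom_S\bigl(P,S(-n-1,-n-1)\bigr)[2n+2]\cong P'(0,d-n-1)[n+2].
\]
Therefore
\begin{equation}\label{eq:dual}
P'\cong R\Hom_S(P,S)(-n-1,-d)[n].
\end{equation}

\emph{Step 2: the length is at most $n$.} The cohomology groups $H^k(P)$ and $H^k(P')$ are built from subquotients of shifts of $H^j(Y,\Omega^i\otimes\A)$ and $H^j(Y,\Omega^i\otimes\A')$, respectively, with $i+j=d+k$. By Lemma \ref{lem:vanishing}, both vanish for $k>0$.

Represent $P$ by a bounded minimal complex $F$ of finitely generated bigraded free modules. By \eqref{eq:dual}, the minimal complex $F'=\Hom_S(F,S)(-n-1,-d)[n]$ represents $P'$. By Nakayama's lemma, neither $F$ nor $F'$ has terms in positive cohomological degree. Hence $F$ has the form $0\to F_n\to\dots\to F_0\to0$, with $F_i$ in degree $-i$.

\emph{Step 3: exactness.} The complex $\mathcal C$ is exact wherever $\omega_u\neq0$. So the homology of $F$ is supported on the image under $\rho$ of the zero locus of $\omega_u$. By Lemma \ref{lem:dimension}, this image lies in the union of $V(I)$ and a set of dimension at most $n+1$. In particular it has codimension at least $n$ in $\Spec S$.

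Suppose that $F$ had homology in a positive homological degree, and localize at a minimal prime of the support of all such homology. We would get a free complex of length at most $n$, over a local ring of depth at least $n$, whose higher homology is nonzero and of finite length. The acyclicity lemma of Peskine and Szpiro \cite[Lemma 20.11]{Eis} rules this out. So $F$ is the minimal resolution of $N$.

\emph{Step 4: the annihilator and the rank.} Consider the open subset of $\Spec S$ where $p\neq0$ and $[p]\notin\M\setminus\M'$. Over it, $\rho$ is a closed embedding and $\omega_u$ cuts out $V(I)$ transversally in $V$. So there $N$ is a line bundle on the reduced variety $V(I)$. Thus $N_I$ is isomorphic to the fraction field of $S/I$.

It follows that $N$ is nonzero, of codimension $n$ and of projective dimension at most $n$. Hence it is Cohen--Macaulay, and all its associated primes have height $n$. By Step 3, $I$ is the only such prime. Therefore $N$ embeds in $N_I$, so it is annihilated by $I$ and has rank one over $S/I$.

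\emph{Step 5: the degrees.} Since $N$ is Cohen--Macaulay of codimension $n$, the complex $F'$ is the minimal resolution of $N'=H^0(P')$. By construction, $N$ lives in bidegrees at least $(0,0)$ and $N'$ lives in bidegrees at least $(1,0)$. So a summand $S(-a,-b)$ of $F_i$ has $a,b\geq0$. It corresponds to a generator of $F'_{n-i}$ of bidegree $(n+1-a,\,d-b)$, and this gives $a\leq n$ and $b\leq d$. By minimality, the generator has total degree at least $1+(n-i)$, which says that $a+b\leq d+i$.
\end{proof}

The first lemma is a variant of the Akizuki--Nakano theorem. We prove it by the hyperplane section method of Ramanujam, in the logarithmic form developed in \cite{EV}.

\begin{lemma}\label{lem:vanishing}
If $i+j>d$, then $H^j(Y,\Omega^i(m))=0$ for all $m\geq0$, and $H^j(Y,\Omega^i(m)(-E))=0$ for all $m\geq1$.
\end{lemma}
\begin{proof}
We prove this for every morphism $\pi\colon Y\to\PP^n$, with $Y$ smooth and projective of pure dimension $d$, such that $E=\pi^{-1}(\HH)_{\rm red}$ is a simple normal crossing divisor and $Z=Y\setminus E$ satisfies \eqref{eq:semismall}. We use induction on $d$, the case $d=0$ being trivial.

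Let $D\subset\PP^n$ be a general hypersurface of degree $m$, with $D=\emptyset$ if $m=0$, and put $B=\pi^*D$. By Bertini's theorem $B$ is smooth and $E+B$ has simple normal crossings. Since $D$ contains the image of no component of $Z\times_{\PP^n}Z$, the map $\pi|_B$ satisfies our hypotheses in dimension $d-1$. Take $E_1=E$ and $E_2=B$ in \eqref{eq:restriction}, and tensor with $\OO_Y(B)$ or $\OO_Y(B-E)$. By induction, the right-hand term has no $H^j$. By \eqref{eq:hodge}, applied to the left-hand term, it is enough to show for $k>d$ that
\[
H^k(Z\setminus B;\C)=0\quad(m\geq0),\qquad H^k(Y\setminus B,E\setminus B;\C)=0\quad(m\geq1).
\]

The map $Z\to\PP^n\setminus\HH$ is proper. So the stalk of $\mathcal F_b=R^b(\pi|_Z)_*\C$ vanishes unless the fiber has dimension at least $b/2$. By \eqref{eq:semismall}, the support of $\mathcal F_b$ has dimension at most $d-b$. The Leray spectral sequences of the two groups above have the terms
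\[
H^a(\PP^n\setminus(\HH\cup D),\mathcal F_b)\qquad\text{and}\qquad H^a(\PP^n\setminus D,\iota_!\mathcal F_b),
\]
where $\iota_!$ is extension by zero across $\HH$. Both base spaces are affine, the second because $m\geq1$. By Artin's theorem these terms vanish for $a+b>d$.
\end{proof}

The second lemma rests on an isotropy argument that is familiar from the study of characteristic varieties; compare \cite{Gin,MRWW}.

\begin{lemma}\label{lem:dimension}
Consider the pairs $(y,u)\in Y\times\C^{n+1}$ such that $\pi(y)\notin\M'$ and $\omega_u$ vanishes at $y$ as a section of $\Omega^1$. Their images $(\pi(y),u)$ form a subset of $\PP^n\times\C^{n+1}$ of dimension at most $n$.
\end{lemma}
\begin{proof}
First let $y\in Z$ and $\dim\ker d\phi_y=k$. The points of this kind with $\pi(y)\notin\M'$ form a set of dimension at most $d-k-1$. This follows from mildness if $k\geq1$ and from the density of $\M'$ if $k=0$. For each such $y$, the vector $u$ ranges over a linear space of dimension $n+1-d+k$. So these pairs contribute dimension at most $n$.

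Next, $E$ is covered by finitely many smooth sets $\Sigma=\{z_1=\dots=z_k=0\}$, where $z_1,\dots,z_k$ are equations for the components of $E$ on some Zariski open set. On this open set $t_i=g_i\prod_jz_j^{v_{ij}}$ with units $g_i$. Put $v_i=\sum_jv_{ij}$. Let $\Gamma\subset\Sigma\times\C^{n+1}$ be the zero locus of $\omega_u$. At a point of $\Gamma$, the residues $\sum_iu_iv_{ij}$ vanish, and so does the form $\sum_iu_i\dlog(g_i|_\Sigma)$. Hence the map
\[
\psi\colon\C^*\times\Gamma\to(\C^*)^{n+1}\times\C^{n+1},\qquad(\lambda,y,u)\mapsto\bigl((\lambda^{v_i}g_i(y))_i,\,u\bigr),
\]
pulls back the form $\sum_iu_i\dlog t_i$ to zero. By generic smoothness, the image of $\psi$ is generically isotropic for the symplectic form $\sum_idu_i\wedge\dlog t_i$. So it has dimension at most $n+1$.

Approach $y\in\Sigma$ along an arc on which $z_1=\dots=z_k=\lambda$. This shows that
\[
\pi(y)=\lim_{\lambda\to0}\,[\lambda^{v_0}g_0(y):\dots:\lambda^{v_n}g_n(y)].
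\]
We have $v\neq0$, since otherwise every $t_i$ would have a finite nonzero limit and $\pi(y)$ would lie off $\HH$. Let $\tau\colon(\C^*)^{n+1}\to\PP^n$ keep the coordinates for which $v_i$ is smallest and replace the others by zero. Then $(\pi(y),u)=(\tau\times\mathrm{id})(\psi(\lambda,y,u))$ for every $\lambda$. So $\tau\times\mathrm{id}$ contracts a curve through each point of the image of $\psi$, and the pairs $(\pi(y),u)$ form a set of dimension at most $n$.
\end{proof}

\section{Likelihood Ideals of Toric Models}\label{sec:toric}

In this section we compare $N$ with the ring $S/I$, using the notation of Lemma \ref{lem:rees}. By that lemma, the part of $I$ of degree zero in $u$ is $I_\M$. Modulo $I_\M$, the part of degree one in $u$ is the module of syzygies of $f_0,\dots,f_d$ over $R$.

\begin{theorem}\label{thm:ci}
Let $\M$ be a toric model of positive dimension. Its likelihood ideal is a complete intersection if and only if $\M$ is a complete intersection curve whose ML degree equals its degree.
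\end{theorem}
\begin{proof}
A bihomogeneous generating set of $I$ has at least $n-d$ elements of degree zero in $u$. It has at least $d$ elements of degree one in $u$, because the syzygy module has rank $d$. Suppose that there are $n$ generators in all. Then $I_\M$ is a complete intersection and the syzygy module is free, so there is a graded exact sequence
\[
0\to R^d\xrightarrow{\ \Phi\ }R^{d+1}\to J\to0 .
\]
Localize at the homogeneous maximal ideal $\mathfrak m$. By the Hilbert--Burch theorem \cite[Theorem 20.15]{Eis}, $J=aI_d(\Phi)$ for some $a$, and the ideal $I_d(\Phi)$ of maximal minors has grade two. The entries of $\Phi$ lie in $\mathfrak m$ because the $f_i$ are linearly independent. Since $J\not\subseteq\mathfrak m^2$, we get that $d=1$ and that $a$ is a unit. Thus $f_0$ and $f_1$ have no common zero on the curve $\M$.

The ML degree of a toric curve is the degree of the map $[f_0:f_1]$ to $\PP^1$. It equals $\deg\M$ exactly when $f_0$ and $f_1$ have no common zero. This proves necessity. Conversely, under the stated conditions $R$ is Cohen--Macaulay and $f_0,f_1$ is a regular sequence. Then $\RR$ is defined over $R$ by the single Koszul relation, and $I$ has $n$ generators.
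\end{proof}

Next we show that the regularity bound for $N$ has no counterpart for $I$. We use the quadratic version of the Mayr--Meyer ideals due to Koh \cite{Koh}. For each $r\geq2$, there is a list of at most $22r$ quadrics with rational coefficients, in at most $22r$ variables, that has a minimal syzygy of degree at least $2^{2^{r-1}}$. The idea of passing such syzygies to a prime ideal through a Rees algebra is due to McCullough and Peeva \cite{MP}.

\begin{theorem}\label{thm:degree}
There is $\varepsilon>0$ such that, for all large $d$, some toric model obtained by rescaling the cubic Veronese embedding of $\PP^d$ has a likelihood ideal with a minimal generator of total degree at least $2^{2^{\varepsilon d}}$.
\end{theorem}
\begin{proof}
Let $g_1(x),\dots,g_k(x)$ be Koh's quadrics for $r=\lfloor d/44\rfloor$. Let $T=\C[x,y,z]$ have $d+1$ variables, where $y=(y_1,\dots,y_k)$ and $z$ is a nonempty list of further variables. Put $f=\sum_iy_ig_i(x)$, and fix a nonzero real point $o$ with $x=y=0$.

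Choose a general basis of $\mathbb R^{d+1}$ consisting of vectors very close to one vector at which $f>0$. Let $\theta_0,\dots,\theta_d$ be the corresponding coordinates. No $\theta_i$ vanishes at $o$. By continuity of the polarization of $f$, all coefficients in $f=\sum_{|\alpha|=3}c_\alpha\theta^\alpha$ are positive. Let $\M$ be the toric model $p_\alpha=c_\alpha\theta^\alpha$. Then $R$ is the third Veronese subring of $T$, and $f_i=\theta_i\,\partial f/\partial\theta_i$.

Suppose that $I$ is generated in total degree at most $D$. Then the syzygies of the $f_i$ over $R$ are generated by vectors whose entries have degree at most $3D-3$ in $T$. Any homogeneous syzygy over $T$ becomes a syzygy over $R$ after multiplication by a power of $\theta_0$. So these vectors generate all syzygies once the $\theta_i$ are inverted. Let $\Theta$ be the module of derivations of $T$ that kill $f$, and let $\Theta'$ be the submodule generated by those with coefficients of degree at most $3D-2$. We have shown that $o$ is not in the support of $\Theta/\Theta'$.

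Let $\Lambda$ be the syzygy module of the $g_i$ over $\C[x]$, modulo the submodule generated by syzygies of degree at most $3D$. For $\partial\in\Theta$, setting $y=0$ in $\partial f=0$ shows that $(\partial y_1,\dots,\partial y_k)|_{y=0}$ is a syzygy of the $g_i$ over $\C[x,z]$. Every syzygy arises in this way. We obtain a $T$-linear surjection $\Theta/\Theta'\to\Lambda\otimes\C[z]$, where $y$ acts as zero on the target. If the graded module $\Lambda$ were nonzero, the support of the target would contain $o$. Hence $\Lambda=0$, and $3D\geq2^{2^{r-1}}$.
\end{proof}

Finally we turn to the Cohen--Macaulay property of the ring. Part (1) below includes the complete and joint independence models and the 3-chain treated in \cite{BCF}.

\begin{theorem}\label{thm:cm}
Let $\M$ be the graphical model of a graph $\G$.
\begin{enumerate}
\item If $\G$ has no induced path or cycle on four vertices, then $I$ is Cohen--Macaulay.
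\item If $\G$ is a forest containing a path $X_1-X_2-X_3-X_4$, where $X_2$ and $X_3$ have the same number $r\geq7$ of states, then $I$ is not Cohen--Macaulay.
\end{enumerate}
In particular, a tree with $r\geq7$ states at every vertex has a Cohen--Macaulay likelihood ideal if and only if it is a star.
\end{theorem}

\begin{proof}[Proof of part (1)]
A nonempty connected graph of this kind has a vertex adjacent to all the others \cite{Wol}. So $\G$ is built from the empty graph by adding such vertices and by taking disjoint unions. These operations replace $R$ by a tensor power and by a Segre product, respectively. Thus $R$ is always a normal semigroup ring, hence Cohen--Macaulay. For the empty graph, $\RR=\C[p_0,sp_0]$ is a polynomial ring. We show that both operations preserve the Cohen--Macaulay property of $\RR$.

\emph{Adding a vertex with $r$ states.} The ring $R$ is replaced by $R^{\otimes r}$, and $J$ by the sum of its $r$ copies. So $\gr_JR$ is replaced by $(\gr_JR)^{\otimes r}$. We use the theorem of Trung and Ikeda \cite{TI}: for an ideal of positive height in a Cohen--Macaulay local ring, the Rees algebra is Cohen--Macaulay if and only if the associated graded ring is Cohen--Macaulay with negative $a$-invariant. This condition passes to tensor powers by the K\"unneth formula for local cohomology.

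\emph{Disjoint unions.} Let $\RR'$ and $\RR''$ be the Cohen--Macaulay Rees algebras of the two graphs. Grade them by degree in $p$, so that the data variables $sf_i$ have degree zero.

We claim that the local cohomology of $\RR'$ at its homogeneous maximal ideal lies in negative degrees. It is dual to the canonical module, which is torsion-free and so embeds in its localization over the fraction field $K$ of $\RR'_0$. Since the ML degree is one, $\RR'\otimes_{\RR'_0}K$ is a polynomial ring over $K$ in one variable of degree one. Its canonical module is generated in degree one, which proves the claim. The same holds for $\RR''$.

Let $\mathcal Q=\bigoplus_m\RR'_m\otimes\RR''_m$ be the diagonal part of $\mathcal T=\RR'\otimes\RR''$. Let $\mathfrak a'\subset\mathcal T$ be generated by all the data variables and the variables $p'$ of the first factor, and define $\mathfrak a''$ likewise. The homogeneous maximal ideal $\mathfrak q$ of $\mathcal Q$ generates an ideal with the same radical as $\mathfrak a'\cap\mathfrak a''$. By the K\"unneth formula and the claim, $H^\bullet_{\mathfrak a'}(\mathcal T)$ has negative degree in the first factor and nonnegative degree in the second. So it has no diagonal part, and neither does $H^\bullet_{\mathfrak a''}(\mathcal T)$. The Mayer--Vietoris sequence now identifies $H^i_{\mathfrak q}(\mathcal Q)$ with the diagonal part of $H^{i+1}_{\mathfrak a'+\mathfrak a''}(\mathcal T)$. As $\mathcal T$ is Cohen--Macaulay and $\mathfrak a'+\mathfrak a''$ is maximal, this is nonzero for at most one $i$. Hence $\mathcal Q$ is Cohen--Macaulay.

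The sample sizes $u'_+$ and $u''_+$ are distinct elements of the domain $\mathcal Q$, so
\[
\mathcal Q/\langle u'_+-u''_+\rangle=\bigoplus_m\RR'_m\otimes_{\C[u_+]}\RR''_m
\]
is also Cohen--Macaulay. This ring is flat over $\C[u_+]$, so it embeds in its localization at $u_+$. That localization is a subring of $(R'[1/p'_+]\otimes R''[1/p''_+])[u_+^{\pm1}]$. The image of the ring is generated by the elements $p'_ip''_j$, $u_+f'_i/p'_+$ and $u_+f''_j/p''_+$. The marginals of the product model are $f'_ip''_+$ and $p'_+f''_j$. So this image is the Rees algebra of the disjoint union, with $s=u_+/(p'_+p''_+)$.
\end{proof}

\begin{proof}[Proof of part (2)]
The variety $\Spec\RR$ is the closure of the set of points $(p,sAp)$ with $p$ in the cone over $\M$. Call a table $p$ \emph{spread} if every state of every variable occurs in some cell where $p$ is nonzero. We find a point of $\Spec\RR$, with $p$ spread, at which it is not Cohen--Macaulay.

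\emph{Reduction to the path.} Suppose that we attach a leaf to a vertex $v$. Let $a$ range over the affine space of matrices with row sums one, and put $p'_{x,i}=p_xa_{x_v,i}$. This identifies the pairs $(p,a)$ with $p$ spread with an open subset of the cone over the new model. The inverse is $p_x=p'_{x,+}$ and $a_{j,i}=p'_{x,i}/p'_{x,+}$, for any $x$ with $x_v=j$ and $p_x\neq0$. The new clique marginals are the old ones together with the products of $a_{j,i}$ and the marginal of $p$ at $x_v=j$. So over this open set, $\Spec\RR$ is multiplied by an affine space. If $a$ has no zero entry, then $p'$ is spread. Adding an isolated vertex works in the same way, with $a$ a single row. We may therefore assume that $\G$ is the path itself.

\emph{Coordinates.} Put $\theta_{jk}=p_{1jk1}$. Where the $r\times r$ matrix $\theta$ has no zero row or column, the cone over $\M$ has coordinates given by $p_{ijkl}=a_{ij}\theta_{jk}b_{kl}$ with $a_{1j}=b_{k1}=1$. Put $x_j=\sum_ia_{ij}$ and $y_k=\sum_lb_{kl}$. The clique marginals are
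\[
a_{ij}(\theta y)_j,\qquad x_j\theta_{jk}y_k,\qquad(\theta^Tx)_kb_{kl}.
\]
So $\Spec\RR$ is locally the product of an affine space with the closure $W$ of the set of points
\[
(\theta,x,y,\xi,\eta,\mu)=\bigl(\theta,\ x,\ y,\ s\theta y,\ s\theta^Tx,\ (sxy^T)\circ\theta\bigr),
\]
where $\circ$ is the entrywise product. We have $\dim W=r^2+2r+1$. We will work at a point with $x=y=0$. There all $a_{ij}$ and $b_{kl}$ can be chosen nonzero, so that $p$ is spread.

Let $\widetilde W$ be the closure obtained by also recording the matrix $Q=sxy^T$. On $\widetilde W$ we have
\begin{equation}\label{eq:Q}
Q\theta^T=x\xi^T,\quad\theta^TQ=\eta y^T,\quad Q\circ\theta=\mu,\quad\rank(Q\,|\,x)\leq1,\quad\rank(Q^T|\,y)\leq1 .
\end{equation}

\emph{A point with two preimages.} Let $\theta^0$ be the direct sum of an identity matrix of size $r-7$ and the symmetric matrix
\[
\begin{pmatrix}
1&1&0&0&0&0&1\\
1&1&0&0&0&0&0\\
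0&0&1&1&0&0&1\\
0&0&1&1&0&0&0\\
0&0&0&0&1&1&1\\
0&0&0&0&1&1&0\\
1&0&1&0&1&0&0
\end{pmatrix}.
\]
Its kernel is the plane $U$ of vectors $(\alpha_1,-\alpha_1,\alpha_2,-\alpha_2,\alpha_3,-\alpha_3,0,\dots,0)$ with $\alpha_1+\alpha_2+\alpha_3=0$. For $Q\in U\otimes U$, the matrix $Q\circ\theta^0$ carries the same information as the entries $Q_{11},Q_{33},Q_{55}$. Since $\alpha_1^2,\alpha_2^2,\alpha_3^2$ are a basis of the quadratic forms on $U$, it carries the same information as $Q+Q^T$. By unique factorization of binary quadratic forms, a matrix $Q\in U\otimes U$ of rank at most one is therefore determined up to transposition by $Q\circ\theta^0$. In particular, such a matrix is zero if $Q\circ\theta^0=0$.

Fix a basis $v,w$ of $U$, and put $Q_1=vw^T$ and $Q_2=wv^T$. Let $z^0$ be the point with $\theta=\theta^0$, $x=y=\xi=\eta=0$ and $\mu=Q_1\circ\theta^0=Q_2\circ\theta^0$. Taking $(x,y,s)=(\lambda v,\lambda w,\lambda^{-2})$ with $\lambda\to0$ shows that $(z^0,Q_1)\in\widetilde W$. Similarly $(z^0,Q_2)\in\widetilde W$. By \eqref{eq:Q}, these are the only points of $\widetilde W$ over $z^0$.

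The matrix $Q$ stays bounded on $\widetilde W$ as the other coordinates tend to $z^0$. Otherwise, by \eqref{eq:Q}, a limit of $Q/\|Q\|$ would be a rank one matrix in $U\otimes U$ whose entrywise product with $\theta^0$ is zero. So over a small Euclidean neighborhood of $z^0$, the variety $\widetilde W$ is the disjoint union of two pieces, on which $Q$ is close to $Q_1$ and to $Q_2$ respectively. Each piece is proper over the neighborhood, and hence finite, since its fibers lie in an affine space. Their images $W_1$ and $W_2$ are closed analytic sets of pure dimension $\dim W$. They both contain $z^0$, and they cover $W$ near $z^0$.

\emph{The intersection.} A point of $W_1\cap W_2$ has two lifts, whose matrices $Q$ have rank one, distinct column spaces and distinct row spaces. The rank conditions in \eqref{eq:Q} force $x=y=0$. The first two equations then show that both matrices lie in $\ker\theta^T\otimes\ker\theta$. So $\theta$ has corank at least two, and exactly two since it is close to $\theta^0$. The point is determined by $\theta$, one of the two rank one matrices, $\xi$ and $\eta$. Therefore
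\[
\dim(W_1\cap W_2)\leq(r^2-4)+3+2r=\dim W-2 .
\]
By Hartshorne's theorem \cite[Theorem 18.12]{Eis}, a Cohen--Macaulay local ring is connected in codimension one. So the analytic local ring of $W$ at $z^0$ is not Cohen--Macaulay. Neither is the algebraic local ring, which has the same completion.
\end{proof}

\section{Applications and Examples}\label{sec:applications}

We return to a mild model $\M$ and the module $N$ constructed in \S\ref{sec:main}. Let $\delta$ be the ML degree, and let $N_m$ be the part of $N$ of degree $m$ in $p$. Each $N_m$ is a finitely generated $\C[u]$-module.

A finite fiber of $\LL_\M\to\PP^n_u$ has length greater than $\delta$ whenever it contains a point at which $\LL_\M$ is not Cohen--Macaulay. The module $N$ always gives the right count. This includes data with zeros and fibers with multiple points or points on $\HH$. For general data, matrices like the ones below appear in \cite{MT}.

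\begin{corollary}\label{cor:eigen}
Let $\M$ be mild, and let $\bar u\in\C^{n+1}$ be a nonzero vector whose fiber $\LL_{\bar u}\subset\PP^n_p$ in $\LL_\M$ is finite. Then $N_m$ is locally free of rank $\delta$ at $\bar u$ for every $m\geq0$.

Let $P_i\colon\overline N_0\to\overline N_1$ be multiplication by $p_i$ on $\overline N=N/\langle u-\bar u\rangle N$, and let $h$ be a linear form with no zero on $\LL_{\bar u}$. Then $h(P)$ is invertible, the $\delta\times\delta$ matrices $h(P)^{-1}P_i$ commute, and their joint eigenvalues are exactly the vectors $p/h(p)$ with $p\in\LL_{\bar u}$.
\end{corollary}
\begin{proof}
The module $N$ is Cohen--Macaulay of dimension $n+2$, and $\dim\overline N\leq1$. So the $n+1$ elements $u_i-\bar u_i$ form a regular sequence on $N$ at every closed point of the support of $\overline N$. Hence each $N_m$ is locally free at $\bar u$, and $\overline N$ is either zero or Cohen--Macaulay of dimension one.

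To find the rank, specialize to a general $u$. By Lemma \ref{lem:dimension} and generic smoothness, the zero scheme of $\omega_u$ on $Y$ consists of $\delta$ reduced points. The degree $m$ part of $\mathcal C$ then resolves a sheaf of length $\delta$, so $N_m$ has rank $\delta$.

The form $h$ is a nonzerodivisor on $\overline N$, so each map $h\colon\overline N_m\to\overline N_{m+1}$ with $m\ge0$ is bijective. Thus $\overline N_0$ is the degree zero part of $\overline N[1/h]$. This is a module of finite length over $\C[p_0/h,\dots,p_n/h]$ with support $\LL_{\bar u}$, on which $p_i/h$ acts as $h(P)^{-1}P_i$.
\end{proof}

\begin{example}
At $u=0$ the differential of $\mathcal C$ vanishes. So \eqref{eq:hodge} gives
\[
\dim\Tor_k^{\C[u]}(N_0,\C)=\sum_{i+j=d-k}\dim H^j(Y,\Omega^i)=\dim H^{d-k}(Z;\C).
\]
Taking the alternating sum, we get $\delta=(-1)^d\chi(Z)$. When $\M^\circ$ is smooth this recovers Huh's formula \cite{Huh}.
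\end{example}

There are complex varieties with factorial local rings that are not Cohen--Macaulay \cite{FK}. The next corollary shows that these singularities never occur on the likelihood correspondence of a mild model.

\begin{corollary}\label{cor:ufd}
If $\M$ is mild, then every factorial local ring of $\LL_\M$ is Cohen--Macaulay.
\end{corollary}
\begin{proof}
The stalk of the sheaf defined by $N$ is a maximal Cohen--Macaulay module of rank one over this ring. Over a normal domain such a module is reflexive, and over a factorial domain it is therefore free.
\end{proof}

The last example shows where the construction stops.

\begin{example}
Let $\M$ be a plane cubic with a cusp $c\notin\HH$, as in \cite[Example 1.17]{HS}. The only resolution of $\M^\circ$ is the normalization, whose differential vanishes over $c$. So $\M$ is not mild. Every form $\omega_u$ vanishes at the point over $c$, and the support of $\mathbb H^0(Y,\mathcal C)$ acquires the extra component $\{c\}\times\PP^2_u$. We do not know whether some other module gives the conclusion of Theorem \ref{thm:main} for all singular models.
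\end{example}

\end{document}
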